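# Universal Limits of Linear Sure Screening in Ultrahigh-dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for correlation-based screening require the weakest coefficient to be large relative to the norm of the parameter vector. This paper asks whether a better design matrix, or another linear screening rule, can remove that requirement. It proves lower bounds for every $n\times p$ design matrix when the $k$ active variables have uniformly random positions and signs.

First, suppose a rule keeps the $d$ largest of $p$ linear scores in absolute value and retains all active variables with probability $0.99$. If $h$ coefficients are at least $r\ge 2$ times the smallest one, and $p/d$ exceeds fixed powers of $k$ and $r$, then $n=\Omega(hr^2\log(p/d)/\log r)$, even without noise.

Second, the paper finds the optimal model-size exponent for fixed-threshold marginal correlation screening over all designs with unit-norm columns. Let $s=\beta_{\min}^2/(2\|\beta\|_2^2/n+2\sigma^2)$, let $R$ be the dynamic range, and let $\kappa=\|\beta\|_2^2/\|\beta\|_\infty^2$. If $\log(2kR)=o(s)$ and $\log(2R)=o(\kappa)$, sure screening forces an expected model size of at least $pe^{-(1+o(1))s}$. Gaussian designs attain this bound, apart from the $k$ active variables. The same bound holds for every linear fixed-threshold rule when $s=o(\kappa)$. Without that last condition, no such rule improves the exponent by more than a factor of two.

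## I. Introduction

Consider the linear model $y=X\beta+\eta$, with a sparse parameter vector $\beta$ and many more variables than observations. A common first step is to rank the variables by their marginal correlations $|X_i^\top y|$ and discard most of them. Fan and Lv [1] call this step *sure screening* when it keeps every active variable with high probability.

Ahmed and Bajwa [2] extended the analysis of this procedure to arbitrary design matrices, random or deterministic. Their sufficient conditions depend on the minimum-to-signal ratio $\mathrm{MSR}:=\beta_{\min}/\|\beta\|_2$. Even without noise, they need at least on the order of $\log p/\mathrm{MSR}^2$ observations. They ask how small the screened model can be for arbitrary matrices, and their experiments suggest that the dependence on the MSR is real.

Sufficient conditions cannot settle this question, and neither can the analysis of a particular ensemble. A structured design might make the interference among active variables sparse, bounded, or otherwise less harmful than Gaussian interference. A different linear score might suppress it further. Our goal is to determine how much these choices can gain.

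### A. Relationship to Prior Work

Marginal screening of Gaussian designs is well understood [1], [3], [4]. In particular, Fletcher, Rangan and Goyal [3] identified the self-interference term that appears in our exponent. Guarantees for deterministic designs under random signs or random supports are given in [2], [5], [6]. Other linear scores include the projection and ridge scores of Wang and Leng [7]. These works do not bound the performance of the best possible design.

Existing necessary conditions are of two main kinds. Information-theoretic bounds [8]–[10] apply to every decoder. They cannot explain the noiseless dependence on the MSR, because $\ell_1$ minimization recovers any $k$-sparse vector from $\mathcal O(k\log p)$ suitable observations, whatever its dynamic range [11].

The second kind concerns success on *every* support. Wang, Leng and Dunson [12] characterize this property for linear screening, and Kazemitabar, Amini and Talwalkar [13] study it for marginal regression. Garg, Kleinberg and Peng [14] prove a lower bound nearly quadratic in $k$ for uniform linear readout. Such bounds do not extend to random supports, where $\mathcal O(k\log p)$ observations can suffice.

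Our tools are closest to the moment inequalities of Welch [15] and Sidelnikov [16], and to Alon's rank bound for perturbed identity matrices [17]. We also use the dimension count for powers of linear forms employed by Latała and Nayar [18], and a special case of the maximum diversity theorem of Leinster and Meckes [19]. These results concern single inner products. Screening depends on the far tail of a sum of many inner products, and lower bounds on moments do not by themselves determine that tail.

### B. Our Contributions

Throughout, the support and the signs of $\beta$ are uniformly random. None of our lower bounds assumes anything about the coherence, the spectrum, or the distribution of the design.

Theorem 1 treats all rules that keep the $d$ largest absolute linear scores. Suppose half the energy of $\beta$ lies in coefficients of magnitude at least $2\beta_{\min}$, and $p/d$ exceeds fixed powers of the sparsity and the dynamic range. Then success with probability $0.99$ requires order $\log(p/d)/\mathrm{MSR}^2$ observations, up to two logarithms of the dynamic range.

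Theorem 2 gives a sharp exponent for rules with fixed thresholds, under the growth conditions in the abstract. No design with unit-norm columns improves on the Gaussian exponent for marginal correlations. For example, take equal magnitudes, no noise, $k\to\infty$, $k=p^{o(1)}$, and $n\sim2\rho k\log p$ with $0<\rho<1$. The smallest expected model size over all such designs is then $p^{1-\rho+o(1)}$. If also $k/\log p\to\infty$, this remains true when the linear scores are optimized together with the design.

We do not determine the exact constant for ranking rules. Proposition 1 shows that ranking and thresholding can behave differently.

### C. Notation and Organization

We write $[[p]]=\{1,\dots,p\}$, and $A_i$ denotes the $i$-th column of a matrix $A$. Logarithms are natural unless indicated, and $(2q-1)!!=1\cdot3\cdots(2q-1)$.

Section II sets up the problem. Section III proves the bound for ranking rules, and Section IV proves the exponent bound. Section V gives the matching guarantees for Gaussian designs, and Section VI concludes. Auxiliary lemmas are proved in the appendices.

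## II. Problem Formulation

Fix magnitudes $b_1\ge\dots\ge b_k=\beta_{\min}>0$. Draw distinct indices $I_1,\dots,I_k$ uniformly from $[[p]]$, and independently draw uniform signs $\xi_1,\dots,\xi_k$ and noise $\eta\sim\mathcal N(0,\sigma^2I)$, where $\sigma\ge0$. The response and the true model are

$$
y=\sum_{j=1}^k\xi_jb_jX_{I_j}+\eta,\qquad \mathcal S=\{I_1,\dots,I_k\}.\tag{1}
$$

A guarantee that holds for each support and sign pattern also holds on average. Our lower bounds therefore apply to such guarantees too.

> **Algorithm 1: Linear Screening**
>
> **Input:** the response $y$, a matrix $A\in\mathbb R^{n\times p}$, and either a size $d\ge1$ or thresholds $\tau_1,\dots,\tau_p\ge0$.
>
> 1. Compute $w=A^\top y$.
> 2. *Ranking rule:* return the set $\widehat{\mathcal S}_d$ of the $d$ indices with the largest $|w_i|$. Ties favor smaller indices.
> 3. *Threshold rule:* return $\widehat{\mathcal S}_\tau=\{i:|w_i|\ge\tau_i\}$.

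The matrix $A$ and the thresholds may depend arbitrarily on $X$, the magnitudes, and $\sigma$, but not on $y$. Marginal correlation screening is the case $A=X$. The scores of [7] have $A=(XX^\top+\lambda I)^{-1}X$. We treat $X$ and $A$ as deterministic. Random choices that are independent of the indices, signs and noise are covered by conditioning.

We address two questions: (*i*) how many observations does any choice of $(X,A)$ need, and (*ii*) how small can the screened model be?

In the lower-bound proofs we draw $I_1,\dots,I_k$ independently. This changes the probability of any event by at most $k^2/p$. In this *independent model*, we write

$$
u:=y-\xi_k\beta_{\min}X_{I_k},\qquad g_i:=|A_i^\top X_i|.\tag{2}
$$

The vector $u$ is the interference seen by the weakest variable, and it is independent of $I_k$.

## III. Necessary Conditions for Sure Screening

Our first result does not even require the columns to be normalized.

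**Theorem 1 (Necessary Condition for Ranking Rules).** *There are absolute constants $c,C>0$ with the following property. Let $X,A\in\mathbb R^{n\times p}$ be arbitrary and $\sigma\ge0$. Let $1\le h<k$ satisfy $r:=b_h/\beta_{\min}>1$, and suppose*

$$
p/d\ge k^4,\qquad \min\{1,r-1\}\log(p/d)\ge C\log(2r).
$$

*If $\Pr(\mathcal S\subset\widehat{\mathcal S}_d)\ge0.99$ under (1), then*

$$
n\ \ge\ c\,\frac{h(r-1)^2}{\log(2r)}\,\log\frac pd .
$$

The proof is in Section III-B. Write $R:=b_1/\beta_{\min}$ for the dynamic range.

**Corollary 1.1.** *Suppose the coefficients of magnitude at least $2\beta_{\min}$ carry at least half of $\|\beta\|_2^2$, and $p/d\ge\max\{k^4,(2R)^C\}$. If $\Pr(\mathcal S\subset\widehat{\mathcal S}_d)\ge0.99$, then for an absolute constant $c'>0$,*

$$
n\ \ge\ \frac{c'\log(p/d)}{\mathrm{MSR}^2\,\log^2(2R)} .
$$

*Proof.* Split those coefficients into at most $\log_2R$ dyadic classes. Let $h$ be the last index in the class with the most energy. Then $hb_h^2\ge\|\beta\|_2^2/(8\log_2R)$ and $r-1\ge r/2$. Apply Theorem 1. ∎

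### A. Discussion

Without noise, and for $d\ge2k$ in this range, a Gaussian design succeeds with $n=\mathcal O(\log(p/d)/\mathrm{MSR}^2)$; see Section V. Corollary 1.1 is therefore tight up to $\log^2(2R)$. In particular, the quadratic cost of a large dynamic range is unavoidable for linear screening, although $\ell_1$ minimization does not pay it.

The logarithm in Theorem 1 has a familiar source. When $k=2$ and $\sigma=0$, any design with worst-case coherence below $1/(2r+1)$ succeeds with $d=2$. The theorem then gives $n=\Omega(r^2\log p/\log r)$, which is Alon's bound [17]. Removing the logarithm for all $h$ would improve that bound.

The factor $r-1$ cannot be replaced by $r$, as the next example shows.

**Proposition 1.** *Let $n$ be even, $\sigma=0$, and $b_1=\dots=b_k$. For every $p\ge k$, there is a design with unit-norm columns for which ranking with $A=X$ and $d=k$ returns $\mathcal S$ with probability at least $1-k^2/n$.*

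*Proof.* Divide the columns as evenly as possible among $n/2$ orthogonal planes, using pairwise nonparallel unit vectors within each plane. Two given active variables share a plane with probability at most $2/n$. If no two do, every active score has magnitude $\beta_{\min}$ and every inactive score is strictly smaller. ∎

### B. Proof of Theorem 1

We first show that successful screening forces nearly all scores of $u$ to be small. To each typical realization of $u$ we then attach a product of powers of its large scores. This polynomial is large at its own realization and small at most others. Counting the dimension of the space of polynomials gives the bound.

We need two lemmas, proved in Appendices A and B. Let $t(u)$ be the $(2d+1)$-th largest of the numbers $|A_i^\top u|$, with $t(u)=0$ if $2d\ge p$.

**Lemma 1.** *In the independent model, suppose $\Pr(I_k\notin\widehat{\mathcal S}_d)\le\delta$. Then, with probability at least $1-2\delta-2d/p$,*

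$$
|A_{I_k}^\top u|<\beta_{\min}g_{I_k}\qquad\text{and}\qquad t(u)\le\beta_{\min}g_{I_k}.
$$

**Lemma 2.** *Let $\mu$ be a finite measure on a set $\Omega$, and let $F$ be a space of bounded measurable functions on $\Omega$ of dimension at most $D$. Suppose each $\omega$ in a measurable set $\Omega_0\subset\Omega$ is measurably assigned some $f_\omega\in F$ with $|f_\omega(\omega)|\ge1$. Then*

$$
\int_{\Omega_0}\|f_\omega\|_{L^2(\mu)}^{-2}\,d\mu(\omega)\le D.
$$

*Proof of Theorem 1.* We work in the independent model. By taking $C$ large, we can make $d/p$ and $k^2/p\le(d/p)^{1/2}$ as small as needed.

**Step 1 (Most scores are small).** The conclusion of Lemma 1 holds with probability at least $0.96$. Let $g$ be a median of $g_{I_k}$. The strict inequality in the lemma gives $g>0$. Rescale $A$ and $(\beta,\eta)$ so that $g=\beta_{\min}=1$.

Call a vector $z$ *quiet* if $t(z)\le1$. By independence,

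$$
\Pr(t(u)>1)\Pr(g_{I_k}\le1)\le0.04 .
$$

Hence $u$ is quiet with probability at least $0.92$.

For $j\le h$, put $u_j=u-\xi_jb_jX_{I_j}$ and $Z_j=A_{I_j}^\top u_j$. Both vectors $u_j\pm b_jX_{I_j}$ are quiet with probability at least $0.84$. In that case, averaging shows that at most $4d$ indices $i$ have $|A_i^\top u_j|>1$. Since $I_j$ is independent of $u_j$, the event

$$
\mathcal B_j=\{u_j\pm b_jX_{I_j}\text{ are both quiet},\ |Z_j|\le1,\ g_{I_j}\ge1\}
$$

has probability at least $0.34-4d/p$. This event does not depend on $\xi_j$.

**Step 2 (Restriction to small pools).** Let $N=\lfloor(p/d)^{1/2}\rfloor$. For each $j\le h$, generate $I_j$ by drawing a list of $N$ independent uniform indices, called a pool, and selecting a uniform position in it. The entries at unselected positions are independent of $u$. The probability that $u$ is quiet but some unselected entry $i$ has $|A_i^\top u|>1$ is therefore at most $2hNd/p\le2(d/p)^{1/4}$.

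Call $j$ *usable* if $\mathcal B_j$ holds, $\xi_j(A_{I_j}^\top X_{I_j})Z_j\ge0$, and every unselected entry $i$ of every pool has $|A_i^\top u|\le1$. Each $j\le h$ is usable with probability at least $0.16$. For usable $j$,

$$
b_jg_{I_j}\le|A_{I_j}^\top u|\le2b_jg_{I_j},\qquad b_jg_{I_j}\ge r.\tag{3}
$$

With probability at least $0.08$, at least $h'=\lceil0.08h\rceil$ indices are usable. We can therefore fix the pools and a set $J\subset[[h]]$ of size $h'$ such that the event

$$
\Omega=\{\text{every }j\in J\text{ is usable}\}
$$

has conditional probability at least $0.08\cdot2^{-h}$. Let $\omega$ denote the remaining randomness. Let $\mu$ be its law restricted to $\Omega$, without renormalization.

**Step 3 (Product polynomials).** Set $q=\lfloor\log N/(2\log(2r))\rfloor$ and $Q=qh'$. For $\omega\in\Omega$, define a polynomial of degree $Q$ on $\mathbb R^n$ by

$$
P_\omega(z)=\prod_{j\in J}\left(\frac{A_{I_j(\omega)}^\top z}{b_jg_{I_j(\omega)}}\right)^{q},
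$$

and put $f_\omega(\omega')=P_\omega(u(\omega'))$. By (3), $|f_\omega(\omega)|\ge1$.

Take $\omega'\in\Omega$. If $\omega$ and $\omega'$ select the same position in pool $j$, the $j$-th factor has magnitude at most $2^q$. Otherwise it has magnitude at most $r^{-q}$. Before restriction to $\Omega$, the selected positions are independent and uniform. Since $(2r)^{2q}\le N$,

$$
\|f_\omega\|_{L^2(\mu)}^2\le\left(r^{-2q}+4^q/N\right)^{h'}\le2^{h}r^{-2Q}.
$$

These functions span a space of dimension at most $\binom{n+Q}{Q}$. Lemma 2 gives

$$
r^{2Q}\le12.5\cdot4^h\binom{n+Q}{Q}\le e^{4h}\binom{n+Q}{Q}.\tag{4}
$$

**Step 4 (Solving for $n$).** Let $\alpha=\min\{1,r-1\}$ and $\theta=(1+\alpha)/r^2\le1/(1+\alpha)$. Substituting $\binom{n+Q}{Q}\le\theta^{-Q}(1-\theta)^{-n}$ in (4) yields

$$
\frac{\alpha Q}{2}\le Q\log(1+\alpha)\le4h+\frac{n\theta}{1-\theta}\le4h+\frac{4n}{\alpha r^2}.
$$

For large $C$, we have $q\ge\log(p/d)/(10\log(2r))$ and $\alpha q\ge200$. The second inequality gives $4h\le\alpha Q/4$. Therefore

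$$
n\ge\frac{\alpha^2r^2Q}{16}\ge\frac{0.08}{16}(r-1)^2hq,
$$

which proves the theorem. ∎

## IV. The Screening Exponent of Arbitrary Design Matrices

From now on, $X$ has unit-norm columns. Define

$$
v:=\frac{\|\beta\|_2^2}{n}+\sigma^2,\qquad s:=\frac{\beta_{\min}^2}{2v},\qquad \kappa:=\frac{\|\beta\|_2^2}{b_1^2}.
$$

The quantity $\kappa\in[1,k]$ is the effective number of interfering variables. We consider sequences of problems satisfying

$$
\log(2kR)=o(s),\qquad \log(2R)=o(\kappa).\tag{5}
$$

In particular, $s$ and $\kappa$ tend to infinity. When $s$ is of order $\log p$, the first condition says that $k$ and $R$ are $p^{o(1)}$. The second says that no small group of coefficients dominates the interference.

### A. Main Result

Set $\chi=1$ if $A=X$ or if $s=o(\kappa)$. Set $\chi=2$ otherwise.

**Theorem 2 (Universal Exponent Bound).** *Consider any sequence of models (1) satisfying (5), any designs $X$ with unit-norm columns, and any matrices $A$.*

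*(a) If a threshold rule satisfies $\Pr(\mathcal S\subset\widehat{\mathcal S}_\tau)\to1$, then*

$$
\mathbb E|\widehat{\mathcal S}_\tau|\ \ge\ p\,e^{-(\chi+o(1))s}.
$$

*(b) Every ranking rule satisfies*

$$
\frac dp+\Pr(\mathcal S\not\subset\widehat{\mathcal S}_d)\ \ge\ e^{-(\chi+o(1))s}.
$$

Both parts follow from a lower bound on the tail of the interference, which we prove in Section IV-B.

**Proposition 2.** *Under the assumptions of Theorem 2, fix $\epsilon>0$. In the independent model, let*

$$
\mathcal G=\left\{i:\ \Pr\big(|A_i^\top u|\ge\beta_{\min}g_i\big)\le e^{-(\chi+\epsilon)s}\right\}.
$$

*Then $\limsup|\mathcal G|/p<1$.*

*Proof of Theorem 2.* For (b), let $\delta$ be the failure probability under (1). Lemma 1 gives

$$
\frac1p\sum_i\Pr\big(|A_i^\top u|\ge\beta_{\min}g_i\big)\le2\delta+\frac{2d}{p}+\frac{2k^2}{p}.
$$

Since $k^2/p\le e^{o(s)}d/p$, the claim follows from Proposition 2.

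For (a), suppose that $\mathbb E|\widehat{\mathcal S}_\tau|\le pe^{-(\chi+2\epsilon)s}$ along a subsequence. Eventually $\mathbb E|\widehat{\mathcal S}_\tau|\ge1/2$, so $k^2/p\le e^{-(\chi+2\epsilon-o(1))s}$. We can thus pass to the independent model. There, $I_k$ is retained with probability tending to one, and the numbers $f_i=\Pr(|A_i^\top y|\ge\tau_i)$ have average at most $e^{-(\chi+2\epsilon-o(1))s}$.

Symmetry of $\xi_k$ gives $\Pr(|A_i^\top u|\ge\tau_i)\le2f_i$. Suppose $\tau_i>\beta_{\min}g_i$, and condition on $I_k=i$. Whenever $|A_i^\top u|<\tau_i$, at least one value of $\xi_k$ causes $i$ to be discarded. So $i$ is discarded with conditional probability at least $1/2-f_i$. It follows that only $o(p)$ indices have $\tau_i>\beta_{\min}g_i$.

Every other index satisfies $\Pr(|A_i^\top u|\ge\beta_{\min}g_i)\le2f_i$. By Markov's inequality, all but $o(p)$ of them belong to $\mathcal G$. This contradicts Proposition 2. ∎

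### B. Proof of Proposition 2

There are two obstacles. Moments may be dominated by inner products that are too rare to affect screening. Also, different scores may have large moments at different orders, so bounds on average moments need not produce a single score with a heavy enough tail.

We handle the first obstacle by truncation. For the second, we bound the *harmonic* means of the moments. A Cauchy–Schwarz argument then produces one score whose log-moment generating function lies above a Gaussian tangent line throughout the relevant range.

The next two lemmas are proved in Appendices C and D. Write $K_{il}=A_i^\top X_l$.

**Lemma 3 (Harmonic Moment Bounds).** *Let $\mathcal G\subset[[p]]$, and suppose $K_{ii}=1$ for $i\in\mathcal G$. For each $i\in\mathcal G$, let $\mathcal E_i\subset[[p]]$ have size at most $\pi p$, and put $M_q(i)=p^{-1}\sum_{l\notin\mathcal E_i}K_{il}^{2q}$. For positive integers $q,N$ with $N\pi<1$,*

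$$
\frac1p\sum_{i\in\mathcal G}\frac{1}{M_q(i)+1/N}\le\frac{2^{q-1}}{(1-N\pi)^2}\cdot\frac{(n+2q)^q}{(2q-1)!!}.
$$

*If $A=X$ has unit-norm columns, the first factor on the right can be omitted.*

**Lemma 4.** *Let $0<\gamma\le1/10$, $m\ge6/\gamma^2$, and $J\ge0$. Let $W$ be a finite sum of independent symmetric random variables, each of which is Gaussian or has magnitude at most $1/m$. Suppose that, for some $\lambda_1\ge\max\{m,J/(2\gamma)\}$,*

$$
\log\mathbb Ee^{\lambda W}\ge(1+3\gamma)\lambda-J\qquad(0\le\lambda\le\lambda_1).
$$

*Then $\Pr(W\ge1)\ge\frac14e^{-\max\{J,2m\}}$.*

*Proof of Proposition 2.* Suppose that $|\mathcal G|/p\to1$ along a subsequence. Rescale so that $\beta_{\min}=1$. Then

$$
v=\frac1{2s},\qquad n\ge2s\kappa R^2.\tag{6}
$$

Each $i\in\mathcal G$ has $g_i>0$, so we may rescale $A_i$ to make $K_{ii}=1$. Then $\|A_i\|_2\ge1$, and

$$
A_i^\top u=\sum_{j<k}\xi_jb_jK_{iI_j}+A_i^\top\eta\tag{7}
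$$

is a sum of independent symmetric variables. Fix $\gamma\in(0,1/10]$ with $(1+4\gamma)^2\chi<\chi+\epsilon$, and let $m=\lceil6/\gamma^2\rceil$. Eventually $k>m+1$.

**Step 1 (Truncation).** For $i\in\mathcal G$, let $\mathcal E_i=\{l:b_m|K_{il}|>1/m\}$. With probability at least $(|\mathcal E_i|/(2p))^m$, each of the first $m$ terms of (7) exceeds $1/m$. The rest of the sum is nonnegative with probability at least $1/2$. The definition of $\mathcal G$ therefore gives

$$
|\mathcal E_i|/p\le\pi:=4e^{-s/m}.
$$

Define

$$
W_i=\sum_{m<j<k}\xi_jb_jK_{iI_j}\mathbf 1\{I_j\notin\mathcal E_i\}+\sigma\zeta,
$$

where $\zeta$ is an independent standard normal variable. Since $\|A_i\|_2\ge1$, we can realize $A_i^\top\eta$ as $\sigma\zeta$ plus an independent centered Gaussian variable. Given the indices, $A_i^\top u-W_i$ is then symmetric and independent of $W_i$. Hence

$$
\Pr(A_i^\top u\ge1)\ge\tfrac12\Pr(W_i\ge1).\tag{8}
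$$

**Step 2 (Moment bounds).** Choose an integer $Q\ge1$ such that

$$
s/\kappa=o(Q),\qquad Q=o(s),\qquad Q\log(sR/Q)=o(s).\tag{9}
$$

If $s=o(\kappa)$, take $Q=1$. Otherwise, put $L=\log(2R)$ and $T=\min\{s,\kappa\}/L$. By (5), $T\to\infty$, and $Q=\lceil s/(L\sqrt T)\rceil$ satisfies (9).

Let $N=\lceil e^{s/(2m)}\rceil$, so that $N\pi\to0$, and set

$$
n'=\frac{p}{|\mathcal G|}\cdot\frac{\chi(n+2Q)}{(1-N\pi)^2}=(\chi+o(1))n.
$$

Define $r_0(i)=1$ and, for $1\le q\le Q$,

$$
r_q(i)=\frac{(n')^q}{(2q-1)!!}\left(M_q(i)+\frac1N\right).
$$

Let $\mathbb E_{\mathcal G}$ denote the uniform average over $i\in\mathcal G$. In each case in the definition of $\chi$, Lemma 3 gives

$$
\mathbb E_{\mathcal G}\,[1/r_q(i)]\le1\qquad(0\le q\le Q).\tag{10}
$$

**Step 3 (Selecting one score).** Put

$$
v_j=\frac{b_j^2}{n'},\qquad\bar v=\sigma^2+\sum_{m<j<k}v_j,\qquad\lambda_0=\frac{1+4\gamma}{\bar v},\qquad\lambda_1=\frac{3s}{\gamma}.
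$$

The omitted coefficients carry at most a fraction $(m+1)/\kappa=o(1)$ of $\|\beta\|_2^2$. Thus $\bar v\ge v/(\chi+o(1))$ and $\lambda_0=\mathcal O(s)$. Define

$$
H_j(i)=\sum_{q=0}^Q\frac{(\lambda_0^2v_j/2)^q}{q!\,r_q(i)},\qquad J(i)=\frac{\lambda_0^2\sigma^2}{2}+\sum_{m<j<k}\log H_j(i).
$$

By (10) and Jensen's inequality, $\mathbb E_{\mathcal G}J(i)\le\lambda_0^2\bar v/2$. We can therefore fix one $i\in\mathcal G$ with

$$
0\le J(i)\le(1+4\gamma)^2(\chi+o(1))s.\tag{11}
$$

**Step 4 (The tangent bound).** Let $\varphi_j$ be the moment generating function of the $j$-th term of $W_i$, and set

$$
F_j(\lambda)=\sum_{q=0}^Q\frac{(\lambda^2v_j/2)^q\,r_q(i)}{q!}=1+\sum_{q=1}^Q\frac{(\lambda b_j)^{2q}}{(2q)!}\left(M_q(i)+\frac1N\right).
$$

For $0\le\lambda\le\lambda_1$, we have $F_j(\lambda)\le\varphi_j(\lambda)+\Delta$, where

$$
\Delta=\frac1N\sum_{q=1}^Q\frac{(\lambda_1R)^{2q}}{(2q)!}\le\frac1N\left(\frac{e\lambda_1R}{2Q}\right)^{2Q}\le e^{-s/(2m)+o(s)}.
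$$

Here we used $\lambda_1R\ge2Q$ and (9). By (5), $k\Delta\to0$. Since $\varphi_j\ge1$, we also have $\log\varphi_j\ge\log F_j-\Delta$.

The Cauchy–Schwarz inequality now cancels the unknown numbers $r_q(i)$:

$$
F_j(\lambda)H_j(i)\ge\left(\sum_{q=0}^Q\frac{(\lambda\lambda_0v_j/2)^q}{q!}\right)^2\ge\left(1+\frac{\lambda\lambda_0v_j}{2Q}\right)^{2Q}.
$$

By (6) and (9), $\lambda\lambda_0v_j=\mathcal O(s/\kappa)=o(Q)$, uniformly in $j$ and $\lambda\le\lambda_1$. Therefore

$$
\log F_j(\lambda)\ge(1-o(1))\lambda\lambda_0v_j-\log H_j(i).
$$

For the Gaussian term, $\lambda^2\sigma^2/2\ge\lambda\lambda_0\sigma^2-\lambda_0^2\sigma^2/2$. Summing these bounds and using $\lambda_0\bar v=1+4\gamma$, we eventually have

$$
\log\mathbb Ee^{\lambda W_i}\ge(1+3\gamma)\lambda-J(i)-1\qquad(0\le\lambda\le\lambda_1).
$$

**Final Step.** By (11), eventually $J(i)+1\le6s$, so Lemma 4 applies. Together with (8) and (11), it gives

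$$
\Pr(A_i^\top u\ge1)\ge\tfrac18e^{-\max\{J(i)+1,\,2m\}}>e^{-(\chi+\epsilon)s}
$$

for large $s$. This contradicts $i\in\mathcal G$. ∎

## V. Screening of Gaussian Design Matrices

### A. Main Result

A Gaussian design here has independent $\mathcal N(0,1)$ entries, with its columns then normalized. The following calculation is standard (compare [2], [3]). We include it to show that Theorem 2 is sharp.

**Lemma 5.** *Let $X$ be a Gaussian design, $A=X$, and $0<\gamma<1$. With all thresholds equal to $(1-\gamma)\beta_{\min}$,*

$$
\Pr(\mathcal S\not\subset\widehat{\mathcal S}_\tau)\le2ke^{-\gamma^2s},\qquad\mathbb E|\widehat{\mathcal S}_\tau\setminus\mathcal S|\le2pe^{-(1-\gamma)^2s}.
$$

*For $d\ge k$, the ranking rule fails with probability at most $2ke^{-\gamma^2s}+2pe^{-(1-\gamma)^2s}/(d-k+1)$.*

*Proof.* The even moments of a coordinate of a uniform unit vector are at most those of $\mathcal N(0,1/n)$. Given $\beta$ and $X_i$, the variable $w_i-\beta_i$ therefore has moment generating function at most $e^{\lambda^2v/2}$. Hence $\Pr(|w_i-\beta_i|\ge t)\le2e^{-t^2/(2v)}$, which gives the first two bounds. The third follows from Markov's inequality. ∎

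**Theorem 3 (Optimality of Gaussian Designs).** *Consider models (1) satisfying (5), with $s/\log p\to\rho\in(0,\infty)$. Among all designs with unit-norm columns and all threshold rules with $A=X$ and $\Pr(\mathcal S\subset\widehat{\mathcal S}_\tau)\to1$, the smallest attainable expected model size is*

$$
p^{\max\{1-\rho,\,0\}+o(1)}.
$$

*Gaussian designs attain it. If $s=o(\kappa)$, the same conclusion holds when $A$ is unrestricted.*

*Proof.* The lower bound follows from Theorem 2(a) and the fact that eventually $\mathbb E|\widehat{\mathcal S}_\tau|\ge1/2$. For the upper bound, apply Lemma 5 with $\gamma\to0$ slowly enough that $\gamma^2s-\log k\to\infty$. This is possible by (5), which also gives $k=p^{o(1)}$. By Markov's inequality, some deterministic realizations have the same asymptotic guarantees. ∎

### B. Discussion

Write $\mathrm{SNR}=\|\beta\|_2/\sigma$, as in [2], and fix $a\in[0,1)$. In the setting of Theorem 3, the sample size required to threshold marginal correlations down to $p^{a+o(1)}$ variables, with the best possible design, is

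$$
n\sim\frac{2(1-a)\log p}{\mathrm{MSR}^2}\left(1+\frac{n}{\mathrm{SNR}^2}\right).
$$

The conditions of [2] thus identify the right parameters. To first order in the exponent, the other active variables act as Gaussian noise of variance $\|\beta\|_2^2/n$, and no arrangement of the columns makes them less harmful.

Theorem 2(b) bears on the guarantees in [2] more directly. Those concern ranking and have failure probability $\mathcal O(k/p)$. Under (5), any such guarantee with $d=p^{o(1)}$ requires $s\ge(1-o(1))\log p$. In this regime, the MSR condition that [2] obtains for Gaussian matrices is therefore optimal up to a constant among all designs.

The failure probability cannot be dropped from Theorem 2(b). In Proposition 1, take $k\to\infty$ and $n=k^3$. Then (5) holds and the failure probability tends to zero, while $d/p$ can be arbitrarily small.

## VI. Conclusion

We proved limits on linear screening that hold for every design matrix, under random supports and signs and the stated growth conditions. For ranking rules, they show that the quadratic cost of the dynamic range is unavoidable up to logarithms. For thresholded marginal correlations, they determine the optimal model-size exponent and show that Gaussian designs attain it.

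Two questions remain open here. One is the exact constant for ranking rules with a fixed failure probability. The other is whether the factor $\chi=2$ for general linear scores can always be reduced to one.

## Appendix A: Proof of Lemma 1

Write $I=I_k$, $Z=A_I^\top u$, and $y^\pm=u\pm\beta_{\min}X_I$. With probability at least $1-2\delta$, the index $I$ is selected for both $y^+$ and $y^-$. Let $U$ be the union of the two selected sets, so $|U|\le2d$. On this event, every $i\notin U$ satisfies

$$
|A_i^\top u|\le\frac{|A_i^\top y^+|+|A_i^\top y^-|}{2}\le\frac{|A_I^\top y^+|+|A_I^\top y^-|}{2}=\max\{|Z|,\beta_{\min}g_I\}.
$$

By the tie-breaking rule, the second inequality is strict unless $I<i$.

If $|Z|\ge\beta_{\min}g_I$, it follows that $I$ is among the first $2d$ indices in the ranking computed from $u$. This has probability at most $2d/p$, because $I$ is uniform and independent of $u$. Otherwise $|Z|<\beta_{\min}g_I$, and the display gives $t(u)\le\beta_{\min}g_I$. ∎

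## Appendix B: Proof of Lemma 2

Since $F$ is finite-dimensional, we can delete a single null set outside which every element of $F$ with zero $L^2(\mu)$ norm vanishes. Choose an orthonormal basis $e_1,\dots,e_{D'}$ of the resulting space, where $D'\le D$. For almost every $\omega\in\Omega_0$, the Cauchy–Schwarz inequality gives

$$
1\le f_\omega(\omega)^2\le\|f_\omega\|_{L^2(\mu)}^2\sum_{t=1}^{D'}e_t(\omega)^2.
$$

Divide by $\|f_\omega\|_{L^2(\mu)}^2$ and integrate. ∎

## Appendix C: Proof of Lemma 3

**General $A$.** Draw $l_1,\dots,l_N$ independently and uniformly from $[[p]]$. Each function $t'\mapsto K_{l_tl_{t'}}^q$ is a homogeneous polynomial of degree $q$ evaluated at $X_{l_{t'}}$. These functions lie in a space of dimension at most $D_q=\binom{n+q-1}{q}$. Lemma 2, with counting measure, gives

$$
\sum_{t:\,l_t\in\mathcal G}\Big(1+\sum_{t'\ne t}K_{l_tl_{t'}}^{2q}\Big)^{-1}\le D_q.
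$$

Condition on $l_t=i\in\mathcal G$. Let $\mathcal B$ be the event that no other sample lies in $\mathcal E_i$, and put

$$
Y=1+\sum_{t'\ne t}K_{il_{t'}}^{2q}\mathbf 1\{l_{t'}\notin\mathcal E_i\}.
$$

By Cauchy–Schwarz, the conditional mean of the $t$-th summand is at least

$$
\mathbb E[\mathbf 1_{\mathcal B}/Y]\ge\frac{\Pr(\mathcal B)^2}{\mathbb EY}\ge\frac{(1-N\pi)^2}{1+NM_q(i)}.
$$

Taking expectations bounds the left side of the lemma by $D_q/(1-N\pi)^2$. Finally, $D_q\le(n+2q)^q/q!$ and $(2q-1)!!\le2^{q-1}q!$.

**The case $A=X$.** Sidelnikov's inequality [16] states that, for unit vectors $X_1,\dots,X_p\in\mathbb R^n$, any probability vector $\nu$, and any integer $q\ge1$,

$$
\sum_{i,l}\nu_i\nu_l(X_i^\top X_l)^{2q}\ge\frac{(2q-1)!!}{n(n+2)\cdots(n+2q-2)}.
$$

Let $m_i=p^{-1}\sum_lK_{il}^{2q}>0$ and $Z=p^{-1}\sum_i1/m_i$, and choose $\nu_i=1/(pZm_i)$. Since $K$ is symmetric,

$$
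\sum_{i,l}\nu_i\nu_lK_{il}^{2q}\le\frac1{p^2Z^2}\sum_{i,l}K_{il}^{2q}\,\frac{m_i^{-2}+m_l^{-2}}2=\frac1Z.
$$

This is the special case of [19] that we need. It follows that $Z\le(n+2q)^q/(2q-1)!!$. Since $|K_{il}|\le1$ and $\pi<1/N$, we have $M_q(i)+1/N\ge m_i$, which completes the proof. ∎

## Appendix D: Proof of Lemma 4

We use Cramér's change of measure. Let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda W}$, and tilt the law by the density $e^{\lambda W-\Lambda(\lambda)}$. The summands remain independent and have nonnegative means.

If $V$ is symmetric and $|V|\le1/m$, the inequality $t\coth t\le1+t$ for $t>0$ gives

$$
\mathbb E[V^2e^{\lambda V}]=\mathbb E[V^2\cosh(\lambda V)]\le\left(\frac1m+\frac1\lambda\right)\mathbb E[Ve^{\lambda V}].
$$

For a Gaussian summand, the tilted variance is $1/\lambda$ times the tilted mean. So, for $\lambda\ge m$, the tilted variance of $W$ is at most $2/m$ times its tilted mean.

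If that mean lies in $[1+\gamma,1+2\gamma]$, the variance is at most $\gamma^2/2$. Chebyshev's inequality then puts tilted mass at least $1/2$ on $[1,1+3\gamma]$. Thus

$$
\Pr(W\ge1)\ge\tfrac12e^{\Lambda(\lambda)-(1+3\gamma)\lambda}.\tag{12}
$$

By convexity, $\Lambda'(\lambda_1)\ge\Lambda(\lambda_1)/\lambda_1\ge1+\gamma$. If $\Lambda'(m)\le1+\gamma$, choose $\lambda\in[m,\lambda_1]$ with $\Lambda'(\lambda)=1+\gamma$. Then (12) gives $\Pr(W\ge1)\ge e^{-J}/2$.

Otherwise take $\lambda=m$. Split the Gaussian summands into independent pieces with tilted means at most $\gamma$. The bounded summands already have this property. Delete summands until the total tilted mean lies in $[1+\gamma,1+2\gamma]$.

The remaining sum has a nonnegative log-moment generating function. By (12), it is at least $1$ with probability at least $e^{-2m}/2$. The deleted sum is independent and symmetric, so restoring it costs at most a factor of two. ∎
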